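# A Short Proof of Efficient RL for Linear Bellman Complete MDPs with Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhammedi, Rakhlin, and Okolo (2026) proved that linear Bellman complete MDPs with deterministic transitions, random initial states, and noisy rewards can be learned in polynomial time, given only an argmax oracle over actions. We give a short, self-contained proof of this result under the same assumptions, using a simpler algorithm. In each episode, the algorithm plans for one of $2dH$ linear rewards, chosen at random, and records one transition. The analysis rests on one pointwise inequality and one potential function. It needs no policy cover, barycentric spanner, or statistical test. The number of episodes needed for an $\varepsilon$-optimal policy improves to $\widetilde O(d^3H^3/\varepsilon^2)$, where $d$ is the feature dimension and $H$ is the horizon.

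## 1 Introduction

Reinforcement learning (RL) in a large Markov decision process (MDP) requires generalization from the few state-action pairs that the learner visits. The basic way to obtain it is to model value functions as linear in known features.

**Linear Bellman completeness.** An MDP is linear Bellman complete if Bellman backups preserve the class of linear functions. Polynomially many episodes then suffice for learning (Zanette et al., 2020a). Efficient exploration is harder, because the usual exploration bonuses are nonlinear and their backups need not be linear.

**The computational challenge.** For deterministic transitions, Wu et al. (2025) gave an algorithm that is efficient if linear functions can be optimized over all state-action pairs. Mhammedi, Rakhlin, and Okolo (2026), henceforth MRO, showed that optimizing over the actions at a given state is enough. Their theorem allows infinitely many actions and places no bound on the parameters of $Q$-functions. The later algorithm of Fan (2026) handles stochastic transitions but needs such a bound, so it does not imply their theorem.

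To our knowledge, the proof of MRO is the only one available. It builds two families of policies at each layer, using outlier tests, rejection sampling, probability amplification, and approximate barycentric spanners. This raises a question:

> *Does the same guarantee follow from a direct potential argument?*

**Setting and contributions.** We show that it does. Our Theorem 4.4 has the same assumptions, oracle, and conclusion as the main theorem of MRO (their Theorem 4.1): with probability $1-\delta$, it yields one deterministic policy that is $\varepsilon$-optimal. We obtain this guarantee with a different algorithm, and do not reanalyze theirs. Ours uses $\widetilde O(d^3H^3/\varepsilon^2)$ episodes. With its stated parameters, theirs spends $\Omega(d^7H^9/\varepsilon^2)$ episodes on estimating mean features alone. Beyond elementary linear algebra and probability, our proof uses only Hoeffding's inequality.

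We keep three ideas from MRO:

- Value iteration is exact from initial states whose reachable features lie in the span of the data.
- Signed rewards orthogonal to that span reveal new directions.
- Rewards can be estimated separately from planning.

Our exploration loop is modeled on FRANCIS (Zanette et al., 2020b). The accounting combines the span counting used by Wu et al. (2025) with the design argument of Zanette et al. (2021). The new step is Lemma 4.2. It shows that $2dH$ computable policies control the uncertainty of every policy, from every initial state, however incomplete the data are.

**Organization.** Section 2 fixes the model. Section 3 explains which parts of the earlier argument can be dropped, and Section 4 states the algorithm and its guarantees. Appendix A discusses related work, and Appendices B–E contain all proofs.

## 2 Preliminaries

The MDP has state space $\mathcal X$, action space $\mathcal A$, and horizon $H$. Both spaces may be infinite. Each episode starts from an independent draw $x_1\sim\rho$, where $\rho$ is unknown. At layer $h\in[H]$ the learner sees $x_h$, chooses $a_h$, receives a reward $r_h\in[0,1]$, and moves to $x_{h+1}$. The reward is drawn afresh from a distribution that depends only on $(h,x_h,a_h)$.

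Let $\Pi$ be the set of deterministic policies $\pi=(\pi_h:\mathcal X\to\mathcal A)_{h\in[H]}$. Write $V_1^\pi(x)$ for the expected total reward of $\pi$ from $x_1=x$, and set $V_1^\star=\sup_\pi V_1^\pi$. The learner knows feature maps $\phi_h:\mathcal X\times\mathcal A\to\mathbb R^d$.

**Assumption 2.1 (Determinism and completeness).** *There are unknown maps $f_h$ with $x_{h+1}=f_h(x_h,a_h)$. For every $h<H$ and $\theta\in\mathbb R^d$, there is $b\in\mathbb R^d$ such that*
$$
\max_{a'\in\mathcal A}\,\langle\phi_{h+1}(f_h(x,a),a'),\theta\rangle=\langle\phi_h(x,a),b\rangle\qquad\text{for all }(x,a).
$$

**Assumption 2.2 (Bounded features and linear rewards).** *For all $h,x,a$, we have $\|\phi_h(x,a)\|_2\le1$ and $\mathbb E[r_h\mid x_h=x,a_h=a]=\langle\phi_h(x,a),w_h^\star\rangle$, where $w_h^\star$ is unknown and $\|w_h^\star\|_2\le\sqrt d$.*

MRO state completeness for those $\theta$ with $\sup_{x,a}|\langle\phi_{h+1}(x,a),\theta\rangle|\le1$. Since the features are bounded, every $\theta$ has a positive multiple of this kind. Their condition therefore implies ours by rescaling.

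**Action argmax oracle.** Given $(h,x,\theta)$, the oracle returns a maximizer of $a\mapsto\langle\phi_h(x,a),\theta\rangle$, using any fixed tie-breaking rule. For finite $\mathcal A$, this is a scan over the actions. Like MRO, we work in exact real arithmetic and leave measurability implicit.

**Goal.** We want $\widehat\pi\in\Pi$ such that $\mathbb E_{x\sim\rho}[V_1^\star(x)-V_1^{\widehat\pi}(x)]\le\varepsilon$ with probability at least $1-\delta$. The numbers of episodes, oracle calls, and arithmetic operations should be polynomial in $d$, $H$, $1/\varepsilon$, and $\log(1/\delta)$.

**Additional notation.** A policy $\pi$ and an initial state $x$ determine a trajectory, whose feature at layer $h$ we denote by $\phi_h^\pi(x)$. Thus
$$
V_1^\pi(x)=\sum_{h=1}^H\langle\phi_h^\pi(x),w_h^\star\rangle\in[0,H].
$$
We write $\|z\|_M^2=z^\top Mz$. Orthogonal complements are Euclidean, and logarithms are natural.

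## 3 Algorithmic Framework and Simplifications

Like MRO, we first explore and then plan for estimated rewards. Three changes to the exploration phase make the proof short.

**Storing transitions.** The planner of MRO collects fresh data at each call. A feature direction is therefore useful to it only if some stored policy reproduces that direction reliably, and much of their proof goes into certifying this. But a deterministic transition, seen once, gives an exact equation for the backup of every linear value function. We keep a table $\mathcal D_h$ of at most $d$ observed pairs $(\phi_h(x,a),f_h(x,a))$ and reuse it. Let
$$
S_h=\operatorname{span}\{z:(z,x')\in\mathcal D_h\}.
$$
Call an initial state $x$ *covered at layer $h$* if $\phi_h^\pi(x)\in S_h$ for every $\pi\in\Pi$.

**Using one basis for two tasks.** Planning requires the subspaces $S_h$ to grow. Reward estimation requires growth of regularized Gram matrices $\Lambda_h\succeq I$. A single basis serves both purposes, which removes the need for spanners.

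Extend a basis of $S_h^\perp$ to a basis of $\mathbb R^d$ by a fixed rule. Then apply Gram–Schmidt in the inner product $v^\top\Lambda_hv'$. We call the result $v_{h,1},\dots,v_{h,d}$ the *probe basis*. It has two properties:

- **(P1)** Its first $d-\dim S_h$ vectors span $S_h^\perp$.
- **(P2)** We have $v_{h,i}^\top\Lambda_hv_{h,i}=1$ for all $i$, and $\|z\|_{\Lambda_h^{-1}}^2=\sum_{i}\langle z,v_{h,i}\rangle^2$ for all $z\in\mathbb R^d$.

The last identity holds because the matrix $B$ with columns $v_{h,i}$ satisfies $B^\top\Lambda_hB=I$, and hence $\Lambda_h^{-1}=BB^\top$.

**Exploring layers in random order.** We do not finish one layer before starting the next. An initial state that is not covered everywhere has a first uncovered layer, and planning up to that layer is already exact. The learner does not know which layer this is, but a uniform guess is right with probability $1/H$. So there are no coverage errors to track from layer to layer.

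## 4 An Efficient Algorithm

**Planning by interpolation.** The planner is fitted $Q$-iteration on the stored tables, for given reward parameters $w_{1:H}$.

> **Algorithm 1.** $\mathsf{Plan}(w_{1:H})$, using the current tables $\mathcal D_{1:H}$.
>
> Set $\widehat V_{H+1}\equiv0$. For $h=H,\dots,1$:
>
> 1. Let $\widehat b_h$ be the minimum-norm solution $b$ of the equations $\langle z,b\rangle=\widehat V_{h+1}(x')$, for $(z,x')\in\mathcal D_h$.
> 2. Define $\widehat Q_h(x,a)=\langle\phi_h(x,a),w_h+\widehat b_h\rangle$.
> 3. Define $\widehat V_h(x)=\max_a\widehat Q_h(x,a)$ and $\widehat\pi_h(x)=\operatorname{argmax}_a\widehat Q_h(x,a)$.
>
> Return $\widehat\pi$.

The first lemma is the analogue, for stored data, of MRO's guarantee for fitted $Q$-iteration. Its proof is in Appendix B.

**Lemma 4.1 (Guarantee of $\mathsf{Plan}$).** *The equations in Algorithm 1 are always solvable. Let $k\in[H]$, and suppose that $w_h=0$ for all $h>k$. If $x$ is covered at every layer $h<k$, then $\mathsf{Plan}(w_{1:H})$ maximizes $\sum_h\langle\phi_h^\pi(x),w_h\rangle$ over $\pi\in\Pi$.*

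**Exploring with probes.** For $(h,i,s)\in[H]\times[d]\times\{-1,+1\}$, the *probe* $\pi^{h,i,s}$ is the output of $\mathsf{Plan}$ when $w_h=s\,v_{h,i}$ and all other reward parameters are zero. The whole learning algorithm is as follows.

> **Algorithm 2.** $\mathsf{ProbeAndPlan}(T)$.
>
> Set $\mathcal D_h=\varnothing$, $\Lambda_h=I$, and $g_h=0$ for all $h$. For $t=1,\dots,T$:
>
> 1. Draw $(h,i,s)$ uniformly at random and run the current probe $\pi^{h,i,s}$ for one episode.
> 2. Let $z=\phi_h(x_h,a_h)$. Add $zz^\top$ to $\Lambda_h$, and add $r_hz$ to $g_h$.
> 3. If $z\notin S_h$, insert $(z,x_{h+1})$ into $\mathcal D_h$.
>
> Return $\widehat\pi=\mathsf{Plan}(\widehat w_{1:H})$, where $\widehat w_h=\Lambda_h^{-1}g_h$.

**Measuring uncertainty.** Given the current tables and matrices, define the uncertainty of a vector $z$ in the unit ball, and of an initial state $x$, by
$$
u_h(z)=\begin{cases}\|z\|_{\Lambda_h^{-1}}^2&\text{if }z\in S_h,\\[2pt] 1&\text{if }z\notin S_h,\end{cases}
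\qquad\quad
U(x)=\min\Big\{1,\ \sup_{\pi\in\Pi}\sum_{h=1}^Hu_h(\phi_h^\pi(x))\Big\}.
$$
Both take values in $[0,1]$. Neither can increase during the algorithm, because $S_h$ and $\Lambda_h$ only grow. They appear only in the analysis.

The key inequality, proved in Appendix C, bounds $U$ by the uncertainty that the probes encounter.

**Lemma 4.2 (Guarantee of the probes).** *At every stage of Algorithm 2, and for every $x\in\mathcal X$,*
$$
U(x)\le\sum_{h,i,s}u_h\big(\phi_h^{\pi^{h,i,s}}(x)\big).
$$

On average, a random probe thus encounters at least a $1/(2dH)$ fraction of the remaining uncertainty. The total encountered over all episodes is only $\widetilde O(dH)$, since it is paid for by growth in $\dim S_h$ or $\log\det\Lambda_h$. This gives the first part of the next lemma, whose proof is in Appendix D.

**Lemma 4.3 (Guarantee of the exploration phase).** *Let $\delta\in(0,1)$ and $L=\log(4dHT/\delta)$. After $T$ episodes, each of the following holds with probability at least $1-\delta/2$:*

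1. *(Coverage)* $\ \mathbb E_{x\sim\rho}[U(x)]\le16d^2H^2L/T$.
2. *(Reward estimation)* $\ \|\widehat w_h-w_h^\star\|_{\Lambda_h}\le2\sqrt{dL}$ *for all* $h\in[H]$.

Lemmas 4.1 and 4.3 give the main result, proved in Appendix E.

**Theorem 4.4 (End-to-end guarantee).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1)$. Run Algorithm 2 for*
$$
T=\Big\lceil c\,\frac{d^3H^3}{\varepsilon^2}\log^2\frac{2dH}{\varepsilon\delta}\Big\rceil
$$
*episodes, where $c$ is a sufficiently large absolute constant. With probability at least $1-\delta$, its output $\widehat\pi\in\Pi$ satisfies*
$$
\mathbb E_{x\sim\rho}\big[V_1^\star(x)-V_1^{\widehat\pi}(x)\big]\le\varepsilon.
$$
*The algorithm uses $O(dHT)$ oracle calls and feature evaluations, and $O(d^3HT)$ arithmetic operations.*

# Appendix

# Part I: Additional Related Work

## A Related Work

**Deterministic dynamics.** Dimension counting in deterministic systems goes back at least to Wen and Van Roy (2017) and Du et al. (2020). Wu et al. (2025) reuse past transitions, count the episodes that leave their span, and handle noisy rewards with an elliptical potential. These are also the two parts of our potential. Their analysis goes through optimism, which leads to constrained regression, an optimal design over all features, and noise levels exponential in the horizon. It needs a stronger oracle than ours, but it gives a regret bound and requires no bound on $\|w_h^\star\|_2$.

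**Exploration with linear rewards.** FRANCIS (Zanette et al., 2020b) draws a Gaussian reward parameter at one layer, with covariance proportional to $\Lambda_h^{-1}$. It then plans by value iteration and stores the resulting transition. It allows stochastic dynamics, treats the layers in order, and assumes that every feature direction is reachable. Replacing optimization over an ellipsoid by $2d$ linear problems is the idea behind the $\mathrm{ConfidenceBall}_1$ algorithm of Dani, Hayes, and Kakade (2008).

**Experimental design.** For contextual linear bandits, Zanette et al. (2021) bound the final expected uncertainty using monotonicity, a martingale inequality, and the elliptical potential (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Appendix D follows this pattern. Their planner selects the most uncertain action directly. Lemma 4.2 replaces that step when the dynamics are unknown and only linear maximization is available.

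**Stochastic dynamics.** Under a bound on value-function parameters, Golowich and Moitra (2024) gave an efficient algorithm for a constant number of actions, and Fan (2026) gave one for any finite action set. Fan also explores along a random signed coordinate of the whitened features, using it to choose the action at a single layer.

# Part II: Proofs

## B Guarantee of $\mathsf{Plan}$

**Proof of Lemma 4.1.** By Assumption 2.1, at each step of Algorithm 1 there is a vector $b_h$ such that $\widehat V_{h+1}(f_h(y,a))=\langle\phi_h(y,a),b_h\rangle$ for all $(y,a)$. For $h=H$, take $b_H=0$.

Every pair in $\mathcal D_h$ has the form $(\phi_h(y,a),f_h(y,a))$, so $b_h$ solves the equations at layer $h$. Hence $\widehat b_h$ exists, and $\widehat b_h-b_h\in S_h^\perp$. It follows that
$$
\widehat Q_h(y,a)=\langle\phi_h(y,a),w_h\rangle+\widehat V_{h+1}(f_h(y,a))\tag{1}
$$
whenever $\phi_h(y,a)\in S_h$. For $h\ge k$, backward induction gives $\widehat V_{h+1}\equiv0$ and $\widehat b_h=0$, so at these layers (1) holds for all $(y,a)$.

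Since $x$ is covered before layer $k$, identity (1) holds along the entire trajectory $(x_h,a_h)_h$ of any policy $\pi$ from $x$. Therefore
$$
\langle\phi_h^\pi(x),w_h\rangle=\widehat Q_h(x_h,a_h)-\widehat V_{h+1}(x_{h+1})\le\widehat V_h(x_h)-\widehat V_{h+1}(x_{h+1}).
$$
Summing over $h$ gives $\sum_h\langle\phi_h^\pi(x),w_h\rangle\le\widehat V_1(x)$, with equality for the greedy policy $\widehat\pi$. ∎

## C Guarantee of the Probes

**Proof of Lemma 4.2.** Write $z_{h,i,s}=\phi_h^{\pi^{h,i,s}}(x)$. If $x$ is covered at all layers before $h$, then Lemma 4.1 gives $s\langle\phi_h^\pi(x),v_{h,i}\rangle\le s\langle z_{h,i,s},v_{h,i}\rangle$ for all $\pi,i,s$. Choose the sign that makes the left side nonnegative and square. This yields
$$
\langle\phi_h^\pi(x),v_{h,i}\rangle^2\le\sum_{s=\pm1}\langle z_{h,i,s},v_{h,i}\rangle^2\qquad\text{for all }\pi\text{ and }i.\tag{2}
$$

*Case 1: $x$ is not covered at some layer.* Let $h$ be the first such layer, so that (2) holds at $h$. Pick $\pi$ with $\phi_h^\pi(x)\notin S_h$. By (P1), the left side of (2) is positive for some $v_{h,i}\in S_h^\perp$. Then $\langle z_{h,i,s},v_{h,i}\rangle\ne0$ for some $s$, so $z_{h,i,s}\notin S_h$. This probe alone contributes $u_h(z_{h,i,s})=1\ge U(x)$.

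*Case 2: $x$ is covered at every layer.* Now (2) holds at every $h$, and the vectors $\phi_h^\pi(x)$ and $z_{h,i,s}$ all lie in $S_h$. By (P2), every $\pi$ satisfies
$$
\sum_hu_h(\phi_h^\pi(x))=\sum_{h,i}\langle\phi_h^\pi(x),v_{h,i}\rangle^2\le\sum_{h,i,s}\langle z_{h,i,s},v_{h,i}\rangle^2\le\sum_{h,i,s}u_h(z_{h,i,s}).
$$
Take the supremum over $\pi$. ∎

## D Guarantee of the Exploration Phase

Let $h^t$, $z^t$, and $r^t$ be the layer, feature, and reward recorded in episode $t$.

**Proof of Lemma 4.3, part 1.** Let $Z_t=u_{h^t}(z^t)\in[0,1]$, evaluated before the updates of episode $t$. Let $m_t$ be its conditional expectation given the history $\mathcal F_{t-1}$ of the first $t-1$ episodes. Let $U_t$ denote $U$ after $t$ episodes.

The triple $(h,i,s)$ and the initial state of episode $t$ are independent of each other and of $\mathcal F_{t-1}$. So Lemma 4.2 and monotonicity give
$$
2dH\,m_t\ \ge\ \mathbb E_{x\sim\rho}[U_{t-1}(x)]\ \ge\ \mathbb E_{x\sim\rho}[U_T(x)].\tag{3}
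$$

Consider the potential
$$
\Phi=\sum_{h=1}^H\big(\dim S_h+2\log\det\Lambda_h\big).
$$
It starts at zero, and none of its terms ever decreases. In episode $t$ it grows by at least $Z_t$:

- If $z^t\notin S_{h^t}$, then $\dim S_{h^t}$ grows by $1=Z_t$.
- Otherwise, $\det\Lambda_{h^t}$ is multiplied by $1+Z_t$, because $\det(\Lambda+zz^\top)=(1+\|z\|_{\Lambda^{-1}}^2)\det\Lambda$. Moreover, $2\log(1+Z_t)\ge Z_t$.

Since $\Lambda_h\preceq(1+T)I$ at the end,
$$
\sum_{t=1}^TZ_t\le dH\big(1+2\log(1+T)\big)\le3dHL.\tag{4}
$$

For $\alpha\in[0,1]$ we have $e^{-\alpha}\le1-\alpha/2$. Hence $\mathbb E[e^{-Z_t}\mid\mathcal F_{t-1}]\le1-m_t/2\le e^{-m_t/2}$, and iterating gives $\mathbb E\exp\big(\sum_t(m_t/2-Z_t)\big)\le1$. By Markov's inequality and (4), with probability at least $1-\delta/2$,
$$
\sum_{t=1}^Tm_t\le2\sum_{t=1}^TZ_t+2\log(2/\delta)\le8dHL.
$$
Summing (3) over $t$ now gives $T\,\mathbb E_{x\sim\rho}[U_T(x)]\le16d^2H^2L$. ∎

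The second part uses the inequality of Hoeffding (1963): if $X_t\in[0,1]$ are independent and $c_t$ are constants with $\sum_tc_t^2\le1$, then for all $\alpha>0$,
$$
\mathbb P\Big[\Big|\sum_tc_t(X_t-\mathbb EX_t)\Big|>\alpha\Big]\le2e^{-2\alpha^2}.
$$

**Proof of Lemma 4.3, part 2.** Condition on all $T$ initial states and all $T$ triples $(h,i,s)$. The probes never use the observed rewards, so this fixes every trajectory, as well as the final matrices $\Lambda_h$ and their probe bases. The rewards $r^t$ remain independent, with means $\langle z^t,w_{h^t}^\star\rangle$. Set
$$
\xi_h=\sum_{t:\,h^t=h}\big(r^t-\langle z^t,w_h^\star\rangle\big)z^t,
\qquad\text{so that}\qquad
\Lambda_h(\widehat w_h-w_h^\star)=\xi_h-w_h^\star.
$$

By (P2), $\sum_{t:\,h^t=h}\langle z^t,v_{h,i}\rangle^2\le v_{h,i}^\top\Lambda_hv_{h,i}=1$. Hoeffding's inequality therefore gives
$$
\mathbb P\big[\langle\xi_h,v_{h,i}\rangle^2>L\big]\le2e^{-2L}\le\frac{\delta}{2dH}.
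$$
By a union bound over $(h,i)$ and (P2), with probability at least $1-\delta/2$ we have $\|\xi_h\|_{\Lambda_h^{-1}}^2\le dL$ for all $h$. On this event,
$$
\|\widehat w_h-w_h^\star\|_{\Lambda_h}=\|\xi_h-w_h^\star\|_{\Lambda_h^{-1}}\le\sqrt{dL}+\sqrt d\le2\sqrt{dL}.
$$
Averaging over the conditioning completes the proof. ∎

## E Proof of Theorem 4.4 (Main Guarantee)

With probability at least $1-\delta$, both conclusions of Lemma 4.3 hold. We work on this event, with the final values of $U$ and $\Lambda_{1:H}$.

**Step 1: A pointwise bound.** Suppose $U(x)<1$. Then $x$ is covered at every layer, and $\sum_h\|\phi_h^\pi(x)\|_{\Lambda_h^{-1}}^2\le U(x)$ for every $\pi$. By Cauchy–Schwarz, every $\pi$ satisfies
$$
\Big|\sum_h\langle\phi_h^\pi(x),\widehat w_h\rangle-V_1^\pi(x)\Big|\le2\sqrt{dL}\,\sum_h\|\phi_h^\pi(x)\|_{\Lambda_h^{-1}}\le2\sqrt{dHL\,U(x)}.
$$
By Lemma 4.1 with $k=H$, the policy $\widehat\pi$ maximizes $\sum_h\langle\phi_h^\pi(x),\widehat w_h\rangle$. Its suboptimality at $x$ is thus at most twice this error.

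If instead $U(x)=1$, the suboptimality is at most $H=H\,U(x)$. In both cases,
$$
V_1^\star(x)-V_1^{\widehat\pi}(x)\le H\,U(x)+4\sqrt{dHL\,U(x)}.\tag{5}
$$

**Step 2: Averaging over the initial state.** Let $\gamma=\sqrt{d^3H^3L^2/T}$. For the stated $T$, we have $L=O\big(\log c\cdot\log\frac{2dH}{\varepsilon\delta}\big)$, so $\gamma\le\varepsilon/20$ once $c$ is large enough. By (5), Jensen's inequality, and part 1 of Lemma 4.3,
$$
\mathbb E_{x\sim\rho}\big[V_1^\star(x)-V_1^{\widehat\pi}(x)\big]\le16\gamma^2+16\gamma\le\varepsilon.
$$

**Step 3: Running time.** The features in each table are linearly independent, so $|\mathcal D_h|\le d$. A call to $\mathsf{Plan}$ therefore makes at most $dH$ oracle calls and solves $H$ linear systems, at a cost of $O(d^3)$ operations each. Running a policy takes $H$ oracle calls.

Computing a probe basis and performing an episode's updates take $O(d^3)$ operations. Square roots can be avoided, since (2) remains valid if a probe plans for any positive multiple of $s\,v_{h,i}$. There are $T$ episodes and $T+1$ calls to $\mathsf{Plan}$, which gives the stated bounds. ∎
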